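\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Limits of polynomial-time quantum proposals for sampling $p$-spin glasses at large $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum-enhanced Markov chain Monte Carlo draws its moves from a measured quantum evolution. Orfi and Sels [Phys.\ Rev.\ A 110, 052414 (2024)] showed that unital proposals give no speedup for a single marked state, and left structured problems open. Here we treat typical instances of the Gaussian Ising $p$-spin glass on $N$ spins, for large fixed $p$. We allow any reversible chain whose proposal, unital or not, is generated by a Hamiltonian that is affine in the couplings, with the coupling term normalized like the problem Hamiltonian and an arbitrary instance-independent mixing term. For every $\epsilon>0$ there is a $c>0$ such that, for all large $p$ and at any temperature, evolution time $N^{cp}$ improves the Markov gap over uniform classical proposals by at most $e^{\epsilon N}$. At low temperature the gap remains exponentially small up to time $N^{\alpha p}$ for any $\alpha<1/2$, once $p$ is large enough. The value $1/2$ is optimal for this class of proposals.
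\end{abstract}

\maketitle

\emph{Introduction.}
A quantum device that cannot prepare a Boltzmann distribution may still suggest good moves to a classical Markov chain. This is the premise of quantum-enhanced Markov chain Monte Carlo (MCMC)~\cite{layden}. Simulations of spin glasses with up to ten spins pointed to a cubic or quartic improvement in the scaling of the Markov gap. The original quench has since been replaced by trained circuits, annealing, subsystem evolution and slow ramps~\cite{nakano,arai,ferguson,hsieh}.

Orfi and Sels proved that no unital proposal improves on uniform sampling when the Hamiltonian has one marked state~\cite{orfi}. They suggested extending their bottleneck analysis to structured problems. Their argument uses the isolation of the marked state in energy, and a spin glass has no such isolated level. A later bound in terms of inverse participation ratios applies more widely, but for spin glasses it was evaluated numerically~\cite{orfi2}.

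Other rigorous results do not settle the question. Proofs of slow mixing for classical~\cite{benarous,kouraich} and open-system dynamics~\cite{gamarnik,rakovszky} assume local updates, whereas a quench flips an extensive number of spins. Obstructions to quantum optimization based on stability reach constant or doubly logarithmic depth on dense models~\cite{basso,anshu}, and logarithmic time on sparse ones~\cite{anschuetz}. To find the scaling of the gap, one needs the exponential rate at which a long evolution, started in one deep valley, lands in another.

Here we determine this rate for the $p$-spin glass and any fixed polynomial evolution time, up to an error that vanishes as $p$ grows. It is the rate of uniform guessing. Unitality is not needed.

\emph{Classical Sampling.}
Let $S=\{\pm1\}^N$ and let $J\in(\mathbb R^N)^{\otimes p}$ have independent standard Gaussian entries $J_I$. The $p$-spin Hamiltonian is
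\begin{equation}
 H_c(x)=-\sqrt N\,\ip{J}{\phi_x},\qquad \phi_x=(x/\sqrt N)^{\otimes p}.
\end{equation}
Its covariance is $N(x\cdot y/N)^p$. The target distribution is $\pi(x)=e^{-\beta H_c(x)}/\mathcal Z$. Throughout, $p$ is fixed while $N\to\infty$. A statement holds \emph{typically} if its failure probability over $J$ is exponentially small in $N$.

A chain in state $y$ proposes $x$ with probability $Q(x|y)$, and then accepts or rejects it. We call a transition matrix $P$ a \emph{chain with proposal $Q$} if it satisfies detailed balance for $\pi$ and
\begin{equation}
 P(y,x)\le Q(x|y)\qquad(x\ne y).
\end{equation}
The acceptance rule may depend on $J$ in any way. The mixing time is at least a constant times $\delta^{-1}-1$, where $\delta=1-|\lambda_2|$ is the spectral gap. For $\pi(S_1)\le1/2$, the bottleneck bound~\cite{levin} reads
\begin{equation}\label{eq:bottleneck}
 \delta\le\frac{2}{\pi(S_1)}\sum_{x\in S_1,\,y\notin S_1}\pi(x)P(x,y).
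\end{equation}
The classical benchmark is the Metropolis chain with $Q=2^{-N}$, whose gap we call $\delta_{\rm unif}$. Its exponent at large $p$ is
\begin{equation}
 \kappa(\beta)=\begin{cases}\beta\beta_c-\beta^2/2,&\beta\le\beta_c,\\ \ln2,&\beta\ge\beta_c,\end{cases}
\end{equation}
where $\beta_c=\sqrt{2\ln2}$ is the critical point of the random energy model~\cite{derrida}.

\emph{Quantum Proposals.}
A \emph{protocol of duration $T$} prepares a state in a finite-dimensional Hilbert space and evolves it for time $T$ under
\begin{equation}\label{eq:protocol}
 H(t)=D(t)+\sum_IJ_IO_I(t),\qquad\sum_IO_I(t)^2\le N.
\end{equation}
It then performs a projective measurement $\{M_x\}_{x\in S}$. The initial state, the measurement and the piecewise continuous Hermitian operators $D,O_I$ are independent of $J$. Instantaneous $J$-independent gates and random mixtures of protocols are also allowed. A proposal has duration $T$ if each $Q(\cdot|y)$ is the output distribution of such a protocol, which may depend on $y$ and $\beta$.

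The term $\gamma(t)H_c$ has $\sum_IO_I^2=\gamma^2N$. Equation~\eqref{eq:protocol} therefore contains the quench $H_c+hH_{\rm mix}$ for every field $h$, with a transverse-field or a Grover mixer. It also contains annealing schedules, and alternating circuits whose cost angles have absolute values summing to at most $T$. The strength, locality and complexity of $D$ are unrestricted. In particular it can implement ancillas, noise, intermediate measurements and feedback.

\emph{Spin Glass Sampling.}
The main result compares all of these proposals with the uniform one.

\begin{theorem}\label{thm:gap}
There is a function $\Theta:(0,\frac12)\to(0,\ln2)$, with $\Theta(\alpha)=O(\sqrt\alpha\ln(1/\alpha))$ as $\alpha\to0$, such that the following holds. Fix $\alpha\in(0,\frac12)$, $\epsilon>0$ and $p\ge p_0(\alpha,\epsilon)$. Let $\beta\ge0$, possibly depending on $N$, and let $Q$ have duration at most $N^{\alpha p}$. Then typically every chain with proposal $Q$ has
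\begin{equation}\label{eq:main}
 \delta\le e^{-N[\kappa(\beta)-\Theta(\alpha)-\epsilon]},
\end{equation}
while
\begin{equation}\label{eq:unif}
 \delta_{\rm unif}\ge e^{-N[\kappa(\beta)+\epsilon]}.
\end{equation}
\end{theorem}

Taking $\alpha$ small gives $\delta\le e^{3\epsilon N}\delta_{\rm unif}$. This covers any fixed polynomial evolution time once $p$ is large. For $\beta\ge\beta_c$ the exponent of the best gap then tends to $\ln2$ as $p\to\infty$, the value found for the marked state in Ref.~\cite{orfi}.

Since $\Theta<\ln2$, the gap at $\beta\ge\beta_c$ is exponentially small for every $\alpha<1/2$ and all large $p$. This range cannot be extended. For $\beta\le N^2$, Appendix~\ref{app:other} gives a proposal of duration $N^{p/2+3}$ with constant gap. It reads out all the couplings in parallel and then uses unlimited computation.

The same appendix shows that Eq.~\eqref{eq:main} survives instance-by-instance optimization of $o(N/\ln N)$ parameters, provided they enter $H(t)$ linearly and $\|D\|\le N^{O(1)}$. This includes tuning the time and a polynomially bounded field of a quench.

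\emph{Single-Step Bound.}
The following estimate takes the place of double stochasticity.

\begin{theorem}\label{thm:step}
Fix $\alpha\in(0,\frac12)$, $\epsilon>0$ and $p\ge p_0(\alpha,\epsilon)$, and let $N\ge N_0(\alpha,\epsilon,p)$. The output $y$ of any protocol of duration at most $N^{\alpha p}$ satisfies
\begin{equation}\label{eq:step}
 \E\,e^{-bH_c(y)}\le e^{N[b^2/2+\Theta(\alpha)+\epsilon]},\qquad0\le b\le2,
\end{equation}
where the average is over $J$ and the outcome.
\end{theorem}

A blind guess gives $e^{Nb^2/2}$. The proof is in Appendices~\ref{app:kernel} and~\ref{app:step}. It starts from a Gaussian version of Zhandry's recording method~\cite{zhandry}. The couplings become oscillators, initially in the vacuum, and the evolution creates $O(NT^2)$ bosons. Biasing the energy of $y$ extensively takes of order $N$ bosons in the mode $\phi_y$. We show that at most about $e^{\Theta N}$ of these modes are so occupied at a time. A hybrid argument in the spirit of Ref.~\cite{bbbv} then gives Eq.~\eqref{eq:step}.

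The counting is the main difficulty, because the $2^N$ modes lie in a space of dimension $N^p$ and their occupation numbers do not commute. For a uniformly random $u\in S$, the tensors with many legs along $u$ are almost empty. When $u$ is correlated with $y$, those tensors contain nearly all of $\phi_y$. We connect the two facts with a signed kernel that is supported on correlated pairs $(u,y)$, yet reproduces uniform averages over $u$ with total squared error $e^{\Theta N}$.

\emph{Bottleneck Analysis.}
We now derive Eq.~\eqref{eq:main} from Theorem~\ref{thm:step}. Assume $\epsilon<1$, and apply that theorem with error $\epsilon_1=\epsilon/11$.

Let $d(x,y)=(1-|x\cdot y|/N)/2$, the normalized Hamming distance up to a global flip. Choose $\rho\in(0,\frac18)$ so that the binary entropy of $2\rho$ is at most $\epsilon_1$. Take $p$ so large that $(1-2\rho)^p\le\epsilon_1$. Balls of radius up to $2\rho$ contain at most $2e^{\epsilon_1N}$ points. Write $S_v$ for the ball of radius $\rho$ around $v$. Call $v$ \emph{low} if $H_c(v)\le-e_*N$, where $e_*=\beta_c-2\epsilon_1$.

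A maximal set with pairwise distances above $2\rho$ has at least $2^{N-1}e^{-\epsilon_1N}$ points. Their energies have correlations at most $\epsilon_1$. Split the set into two halves. On each half, Sudakov--Fernique comparison with independent variables~\cite{ledoux} gives
\begin{equation}\label{eq:ground}
 \frac{\E\max(-H_c)}{N}\ge\sqrt{2(1-\epsilon_1)(\ln2-\epsilon_1)}-o(1).
\end{equation}
The square root exceeds $e_*$, so by Gaussian concentration each half typically contains a low point. The two balls are disjoint. Hence there is a low $v$ with $\pi(S_v)\le1/2$.

Use $S_1=S_v$ in Eq.~\eqref{eq:bottleneck} and set $b=\min(\beta,\beta_c)$. The flow to a low $y\notin S_v$ is at most $\pi(S_v)\sum_{x\in S_v}Q(y|x)$. By detailed balance, the flow to any other $y\notin S_v$ is at most $\pi(y)Q(S_v|y)$. For such $y$ we have $H_c(y)+e_*N>0$, so $\pi(y)\le\pi(v)e^{-b[H_c(y)+e_*N]}$. Thus $\delta\le2(F_1+F_2)$, where
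\begin{align}
 F_1&=\sum_{v\ {\rm low}}\ \sum_{x\in S_v}\ \sum_{y\notin S_v,\ y\ {\rm low}}Q(y|x),\\
 F_2&=\sum_{v\ {\rm low}}\ \sum_{y\notin S_v}e^{-b[H_c(y)+e_*N]}\,Q(S_v|y).
\end{align}

To average these sums, fix $z\in S$ and a protocol of duration $N^{\alpha p}$ with output $z'$. Weighting the disorder by $e^{-b_1H_c(z)}$ produces a factor $e^{Nb_1^2/2}$ and shifts $J$ by $b_1\sqrt N\phi_z$. The shift is a fixed vector, so its effect on the evolution is absorbed in $D(t)$. It changes the energy of any $z'\notin S_z$ by at most $b_1\epsilon_1N$. For $b_1,b_2\in[0,\beta_c]$, Theorem~\ref{thm:step} therefore gives
\begin{multline}\label{eq:two}
 \E\big[e^{-b_1H_c(z)-b_2H_c(z')}\ind\{z'\notin S_z\}\big]\\
 \le e^{N[(b_1^2+b_2^2)/2+\Theta+3\epsilon_1]}.
\end{multline}

Bound the indicator of being low by $e^{-e_*(H_c+e_*N)}$. For $F_1$, take $z=v$ and $b_1=b_2=e_*$, with the protocol $Q(\cdot|x)$. For $F_2$, take $z=y$, $b_1=b$ and $b_2=e_*$. The protocol now draws $x$ from $Q(\cdot|y)$ and returns a uniform point of $S_x$, so it returns $v$ with probability $Q(S_v|y)/|S_v|$. Summing over the $2^N$ choices of $z$,
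\begin{align}
 \E F_1&\le2e^{N[\ln2-e_*^2+\Theta+4\epsilon_1]},\\
 \E F_2&\le2e^{N[\ln2-e_*^2/2-be_*+b^2/2+\Theta+4\epsilon_1]}.
\end{align}
Both are at most $2e^{-N[\kappa(\beta)-\Theta-9\epsilon_1]}$. Markov's inequality gives Eq.~\eqref{eq:main}. The classical bound~\eqref{eq:unif} is derived in Appendix~\ref{app:other}.

\emph{Conclusion.}
The absence of speedup for a marked state persists, in the exponent, on $p$-spin glasses as $p$ grows. For any fixed polynomial evolution time, neither a better instance-independent mixing term nor a non-unital channel changes this. At low temperature, mixing stays exponentially slow until the evolution is long enough, up to a factor $N^{o(p)}$, to read out every coupling. The proof needs large $p$ and does not cover the Sherrington--Kirkpatrick or 3-spin models. Those cases, and the best function $\Theta(\alpha)$, remain open.

\onecolumngrid
\appendix

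\section{Signed Kernel Construction}\label{app:kernel}

Write functions on $S$ as $g(u)=\sum_{R\subseteq[N]}\hat g(R)u_R$, with $u_R=\prod_{i\in R}u_i$.

\begin{lemma}\label{lem:kernel}
For each $s\in(0,1)$ there is a $\Theta\in(0,\ln2)$, with $\Theta\le2s[2+\ln(1/s)]$, such that for all large $N$ some $g:S\to\mathbb C$ satisfies
\begin{equation}
 g(u)=1\ \text{ whenever }\Big|\sum_iu_i\Big|<sN,\qquad\quad 2^N|\hat g(R)|^2\le e^{\Theta N}\ \text{ for all }R.
\end{equation}
\end{lemma}

\begin{proof}
We give two constructions and keep the better one. Let $m(u)$ count the minus signs in $u$. The region $|\sum_iu_i|<sN$ is a band $m_0\le m\le m_0+d$ with $d\le sN$.

For the first construction, set
\begin{equation}
 g=i^{m}q,\qquad q=(-i)^{m_0}\sum_{l=0}^{d}(-1-i)^l\binom{m-m_0}{l}.
\end{equation}
On the band, the binomial theorem gives $q=(-i)^m$, so $g=1$. The norm $\sum_R|\hat q(R)|$ is submultiplicative, and each linear factor in the binomial coefficients has norm at most $N$. Hence
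\begin{equation}
 \sum_R|\hat q(R)|\le\sum_{l\le d}\frac{(\sqrt2N)^l}{l!}\le s^{-sN}e^{\sqrt2sN}.
\end{equation}
Every Fourier coefficient of $i^m=\prod_j[(1+i)+(1-i)u_j]/2$ has modulus $2^{-N/2}$. This gives the value $\Theta=2s[2+\ln(1/s)]$.

The second construction is the small-error polynomial for the OR function~\cite{kahn,buhrman}. Let $\nu=(1-s)/4$, $0<\mu\le\nu$ and $n=\lfloor\nu N\rfloor$. With $\mathcal T_n$ the Chebyshev polynomial, set
\begin{equation}
 f(w)=\frac{\mathcal T_n\big(\frac{1+\mu-2w/N}{1-\mu}\big)}{\mathcal T_n\big(\frac{1+\mu}{1-\mu}\big)}\prod_{l=1}^{\lfloor\mu N\rfloor}\Big(1-\frac wl\Big).
\end{equation}
Then $f(0)=1$, and $f$ vanishes at the integers $1\le w\le\mu N$. At the integers $\mu N<w\le N$, the numerator has modulus at most one and the product has modulus at most $(e/\mu)^{\mu N}$. The denominator is at least $e^{2n\sqrt\mu}/2$. For $\mu$ small enough, $|f(w)|\le e^{-cN}$ at these integers, with $0<c<(\ln2)/2$.

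Define $1-g(u)=\sum_Rf(|R|)u_R$. As a polynomial in the indicator bits of $R$, $f(|R|)$ has degree at most $2\nu N$. It is thus orthogonal to the parity $R\mapsto u_R$ whenever $m(u)>2\nu N$, which includes the band. This gives $\Theta=\ln2-2c$.
\end{proof}

We define $\Theta(\alpha)$ by taking $s^2=1-(1-2\alpha)^2$, so that $2\alpha<s^2\le4\alpha$. Note that $|g|\le2^N$. Write $uy$ for the entrywise product and $\E_u$ for the uniform average. For any vector-valued $F$ we have $\E_ug(uy)F(u)=\sum_R\hat g(R)\hat F(R)y_R$. Parseval's identity then gives
\begin{equation}\label{eq:parseval}
 \sum_{y\in S}\big\|\E_u\,g(uy)F(u)\big\|^2\le e^{\Theta N}\,\E_u\|F(u)\|^2.
\end{equation}

\section{Single-Step Bound Derivation}\label{app:step}

We prove Theorem~\ref{thm:step}. By linearity it suffices to treat an unmixed protocol. We may take $T=N^{\alpha p}$ and $\epsilon<1$, and pass to the interaction picture, where $D=0$. Set $\theta=\epsilon/20$. Choose $\eta\in(0,1)$ with $\eta\ln(4e^2/\eta)\le\epsilon/4$, and let $k=\lceil\eta N\rceil$. All estimates are for large $N$ and are uniform over protocols.

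\subsection{Oscillator description}

The state $\psi_t(J)$ is a unit vector for each $J$. Identify square-integrable functions of the Gaussian vector $J$ with bosonic Fock space~\cite{janson}. Constants form the vacuum, polynomials of degree at most $n$ have at most $n$ bosons, and $J_I=a_I+a_I^\dagger$. Equation~\eqref{eq:protocol} implies
\begin{equation}
 \Big\|\sum_IO_Ia_Iv\Big\|^2\le N\sum_I\|a_Iv\|^2 .
\end{equation}
This bound and its adjoint show that $H(t)$ has norm at most $2\sqrt{Nl}$ on states with fewer than $l$ bosons. The $l$th Dyson term thus has at most $l$ bosons and norm at most $(2T\sqrt N)^l/\sqrt{l!}$. This is below $e^{-l}$ for
\begin{equation}
 l\ge K:=\lceil81NT^2\rceil .
\end{equation}
Hence $\psi_t$ is within $e^{-K}$ of its projection onto at most $K$ bosons.

Now split $J=X\cos\theta+X'\sin\theta$ into independent standard Gaussian vectors. Let $\Psi_t$ be $\psi_t(J)$ regarded as a state of both sets of oscillators. Let $\xi,\xi'$ be the conjugate momenta, normalized by $[X_I,\xi_I]=[X'_I,\xi'_I]=2i$. They are standard Gaussian in the vacuum. From here on,
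\begin{equation}
 a(r)=\tfrac12\big(\ip Xr+i\ip\xi r\big),\qquad n_y=a(\phi_y)^\dagger a(\phi_y)
\end{equation}
refer to the $X$ oscillators. In the state $\Psi_t$ the position $X$ is standard Gaussian, because $\|\psi_t(J)\|=1$. So is $\xi^\perp=\xi'\cos\theta-\xi\sin\theta$, because the oscillators orthogonal to $J$ stay in the vacuum.

\subsection{Removing large momenta}

A long evolution gives the oscillators large momenta. These add bosons without affecting any energy, so we estimate them from $\xi'$ and subtract them.

Let $\varrho$ be a finitely supported distribution of real tensors $r$ with $\|r\|^2\le\sigma$. Both $\sigma>0$ and $\varrho$ are chosen in the next subsection. The closed convex set
\begin{equation}
 \mathcal K=\big\{\omega:\ \E_\varrho\,e^{\ip\omega r^2/(4\sigma)}\le3\big\}
\end{equation}
has Gaussian measure at least $1-\sqrt2/3>1/2$, by Markov's inequality. Let $\omega_{\mathcal K}$ be the point of $\mathcal K$ nearest to $\omega$. Let $W(\omega)$ be $\cot\theta$ times the projection of $\omega-\omega_{\mathcal K}$ onto the centered ball of radius $4\sqrt K$. Then $W$ is $\cot\theta$-Lipschitz and $\|W\|\le4\sqrt K\cot\theta$. Define
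\begin{equation}
 \mathcal D_\tau=e^{-i\tau\ip X{W(\xi')}/2},\qquad\chi=\ind\{\operatorname{dist}(\xi',\mathcal K)\le4\sqrt K\}.
\end{equation}
We follow a continuous path of states $\Phi$. It runs first through $\mathcal D_\tau\Psi_0$ for $0\le\tau\le1$, and then through $\mathcal D_1\Psi_t$ for $0\le t\le T$.

\begin{lemma}\label{lem:frame}
There is a constant $c_\theta$, depending only on $\theta$, such that everywhere on the path:
(i) $\|\Phi-\chi\Phi\|\le2e^{-K}$;
(ii) $\chi\Phi$ is within $2e^{-K}$ of a vector with at most $c_\theta K$ bosons in the $X$ oscillators;
(iii) $\E_\varrho\|a(r)^k\chi\Phi\|^2\le k!\,(c_\theta\sigma)^k$.
\end{lemma}

\begin{proof}
(i) In the representation that diagonalizes $X$ and $\xi'$, a vector with at most $K$ bosons is a polynomial $F$ of degree at most $K$ in standard Gaussians. Hypercontractivity~\cite{janson} gives $\|F\|_4^2\le3^K\|F\|_2^2$. By Gaussian isoperimetry~\cite{ledoux}, the event $\chi=0$ has Gaussian measure at most $e^{-8K}$. For $\|F\|_2\le1$, Cauchy--Schwarz gives $\|(1-\chi)F\|_2^2\le3^Ke^{-4K}\le e^{-2K}$. Apply this to the truncation of $\Psi_t$, and note that $\chi$ commutes with $\mathcal D_\tau$.

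(ii) Expand $\mathcal D_\tau$ in its Taylor series on the same truncation. The $l$th term has at most $K+l$ bosons in the $X$ oscillators. Its norm is at most $(4\cot\theta\sqrt{K(K+l)})^l/l!$. This is below $e^{-l}$ once $l/K$ exceeds a constant depending on $\theta$. The factor $\chi$ does not act on these oscillators.

(iii) Consider one mode with annihilator $a$, position $x$ and momentum $\xi$, and a vector with $\|v\|\le1$. Then $\|a^kv\|^2\le\|a^{\dagger k}v\|^2$, which is the integral of $|z|^{2k}$ against the Husimi measure of $v$. Under that measure, $2\operatorname{Re}z$ is distributed as $x$ plus an independent standard Gaussian, and likewise for $2\operatorname{Im}z$ and $\xi$. Hence
\begin{equation}\label{eq:husimi}
 \|a^kv\|^2\le2^k\big(\|x^kv\|^2+\|\xi^kv\|^2+2^{k+1}k!\big).
\end{equation}
We apply this to the mode $r/\|r\|$ and multiply by $\|r\|^{2k}$. Conjugation by $\mathcal D_\tau$ fixes $X$ and sends $\xi$ to $\xi-\tau W$. It therefore suffices to bound the $2k$th moments of $\ip Xr$ and $\ip{\xi-\tau W}r$ in $\chi\Psi_t$. Both operators commute with $\chi$.

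A standard Gaussian vector paired with $r$ has $2k$th moment at most $k!(2\sigma)^k$. This handles $X$. On the range of $\chi$,
\begin{equation}
 \xi-W(\xi')=\xi'_{\mathcal K}\cot\theta-\xi^\perp/\sin\theta .
\end{equation}
Here $\xi^\perp$ is standard Gaussian in $\Psi_t$, and every $\omega\in\mathcal K$ has $\E_\varrho\ip\omega r^{2k}\le3\,k!(4\sigma)^k$. All momenta commute, so Minkowski's inequality handles $\tau=1$. For $\tau<1$ we have $t=0$, where $\xi$ itself is standard Gaussian. Writing $\xi-\tau W=(1-\tau)\xi+\tau(\xi-W)$ completes the proof.
\end{proof}

\subsection{Counting occupied modes}

Fix $\sigma=e^{-4/\eta}/c_\theta$ and $j=\lceil2\alpha p\rceil+3$. For $u\in S$, the projector $uu^{\mathsf T}/N$ can act on each of the $p$ tensor legs. Let $\Pi_u$ project onto the subspace where at least $j$ of these commuting projectors equal one. Let $\Delta$ project onto index tuples with $p$ distinct entries, and set
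\begin{equation}
 C_u=1-\Delta\Pi_u\Delta,\qquad0\le C_u\le1 .
\end{equation}
For $p\ge p_0(\alpha,\epsilon)$ these operators have two properties:
\begin{equation}\label{eq:hide}
 \|\E_u(1-C_u)\|\le(p/N)^j,\qquad\quad\|C_u\phi_y\|^2\le\sigma\ \text{ if }\ |u\cdot y|\ge sN .
\end{equation}
For the first, bound $\Pi_u$ by the sum, over the $\binom pj$ choices of $j$ legs, of the product of their projectors. Between tuples with distinct entries, the average of each product is $N^{-j}$ times a sum of $j!$ leg permutations. For the second, use
\begin{equation}
 \|C_u\phi_y\|\le\|(1-\Pi_u)\phi_y\|+2\|(1-\Delta)\phi_y\|\le\Pr[\operatorname{Bin}(p,s^2)<j]^{1/2}+2p/\sqrt N .
\end{equation}
Since $s^2>2\alpha$, the probability tends to zero as $p$ grows. This is the only place in this appendix where $p$ must be large.

Take $\varrho$ to be the law of
\begin{equation}\label{eq:r}
 r=\ind\{|u\cdot y|\ge sN\}\;C_{u_l}\cdots C_{u_1}C_u\phi_y ,
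\end{equation}
where $y,u,u_1,u_2,\dots$ are uniform in $S$, $l$ is uniform in $\{0,\dots,N-1\}$, and all are independent. By Eq.~\eqref{eq:hide}, $\|r\|^2\le\sigma$.

\begin{lemma}\label{lem:count}
Everywhere on the path, $\sum_{y\in S}\|\ind\{n_y\ge k\}\Phi\|^2\le4N^2e^{\Theta N}$.
\end{lemma}

\begin{proof}
Let $\Gamma_u$ act as $C_u^{\otimes n}$ on the sector with $n$ bosons in the $X$ oscillators. It is a contraction and obeys $a(w)\Gamma_u=\Gamma_ua(C_uw)$. Put $\Gamma=\E_u\Gamma_u$, so that $0\le\Gamma\le1$. The operator $1-C_u^{\otimes n}$ is at most the sum of $1-C_u$ over the $n$ factors. Hence $1-\Gamma\le n(p/N)^j$ on that sector, which is at most $1/N$ for $n\le c_\theta K$.

Define the approximate inverse $Y=\sum_{l=0}^{N-1}(1-\Gamma)^l$. It satisfies $\|Y\|\le N$ and $1-\Gamma Y=(1-\Gamma)^N$. For every $y$ we can write
\begin{equation}\label{eq:split}
 \Phi=\E_u[1-g(uy)]\,\Gamma_uY\chi\Phi\;+\;\E_u\,g(uy)\,\Gamma_uY\chi\Phi\;+\;\big[(1-\Gamma)^N\chi\Phi+(1-\chi)\Phi\big].
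\end{equation}
We apply $\ind\{n_y\ge k\}$ to each term and sum the squared norms over $y$.

By Lemma~\ref{lem:frame}(i) and (ii), the last bracket has norm at most $e^{-N}$, so it contributes at most one. By Eq.~\eqref{eq:parseval}, the middle term contributes at most $N^2e^{\Theta N}$.

The first term involves only $u$ with $|u\cdot y|\ge sN$, and $|1-g|\le2^{N+1}$. Expand $Y=\sum_{l<N}b_l\Gamma^l$, where $|b_l|\le2^N$. Use $\|\ind\{n_y\ge k\}v\|^2\le\|a(\phi_y)^kv\|^2/k!$. Moving $a(\phi_y)^k$ through $\Gamma_u\Gamma_{u_1}\cdots\Gamma_{u_l}$ turns it into $a(r)^k$, with $r$ as in Eq.~\eqref{eq:r}. By Jensen's inequality and Lemma~\ref{lem:frame}(iii), the contribution is at most
\begin{equation}
 2^N\big(2^{N+1}\,2^NN\big)^2\,\frac{\E_\varrho\|a(r)^k\chi\Phi\|^2}{k!}\le4N^2\,32^Ne^{-4N}\le1 .
\end{equation}
The triangle inequality combines the three bounds.
\end{proof}

\subsection{Flux into occupied modes}

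For $0\le\lambda\le2\sqrt N$ define
\begin{equation}
 X_y=\ip X{\phi_y},\qquad\Lambda_y=e^{\lambda X_y/2-\lambda^2/4},\qquad G_y=\ind\{n_y\le k\}.
\end{equation}
Normal ordering gives $\|\Lambda_yv\|=\|e^{\lambda a(\phi_y)}v\|$. On vectors with $n_y\le k+1$, the norm of $\Lambda_y$ is therefore at most
\begin{equation}
 \sum_{l\le k+1}\frac{(\lambda\sqrt{k+1})^l}{l!}\le L:=\big(2e/\sqrt\eta\big)^{k+1}.
\end{equation}

The two parts of the path are generated by
\begin{equation}
 \tilde H=\tfrac12\ip X{W(\xi')}\qquad\text{and}\qquad
 \tilde H=\mathcal D_1H(t)\mathcal D_1^\dagger=\sum_IO_I\Big[X_I\cos\theta+\big(X'_I-\ip X{\partial_IW(\xi')}\big)\sin\theta\Big].
\end{equation}
These expressions hold on vectors for which $Xv$ and $X'v$ are square integrable. That space contains the path, since $W$ is bounded and Lipschitz, and it is preserved by $G_y$.

Both propagators commute with $X$, and hence with $\Lambda_y$. In both generators the mode $\phi_y$ appears only through a term linear in $X_y$, whose coefficient acts on the other degrees of freedom. In the first part this coefficient has norm at most $2\sqrt K\cot\theta$. In the second it is $\sum_IO_Iw_I$, with $w=\phi_y\cos\theta-\nabla\ip W{\phi_y}\sin\theta$. Since $\|w\|\le2$, its norm is at most $2\sqrt N$. In the number basis of the mode,
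\begin{equation}
 [X_y,G_y]=\sqrt{k+1}\,\big(|k+1\rangle\langle k|-|k\rangle\langle k+1|\big).
\end{equation}
The commutator $[\tilde H,G_y]$ thus sees only the part of $\Phi$ with $n_y\ge k$, and it returns a vector with $n_y\le k+1$. It follows that
\begin{equation}
 \|\Lambda_y[\tilde H,G_y]\Phi\|\le N^{O(1)}L\,\|\ind\{n_y\ge k\}\Phi\| .
\end{equation}

At the start of the path, $(1-G_y)\Phi=0$. Let $\Phi_f=\mathcal D_1\Psi_T$ be its end. The projector $M_y$ commutes with $G_y$ and $\Lambda_y$. Duhamel's formula for $(1-G_y)\Phi_f$ gives
\begin{equation}
 \|\Lambda_yM_y\Phi_f\|\le\|\Lambda_yG_yM_y\Phi_f\|+\|\Lambda_y(1-G_y)\Phi_f\|
 \le L\|M_y\Phi_f\|+N^{O(1)}L\int\|\ind\{n_y\ge k\}\Phi\| ,
\end{equation}
where the integral runs over the path, of length $T+1$. Take the $\ell^2$ norm over $y$, using $\sum_y\|M_y\Phi_f\|^2=1$ and Lemma~\ref{lem:count}. Since $\mathcal D_1$ commutes with $\Lambda_yM_y$, the output $y$ of the protocol satisfies
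\begin{equation}\label{eq:mgfX}
 e^{-\lambda^2/2}\,\E\,e^{\lambda X_y}=\sum_y\|\Lambda_yM_y\Phi_f\|^2\le N^{O(1)}L^2e^{\Theta N}\le N^{O(1)}e^{(\Theta+\epsilon/4)N}.
\end{equation}

It remains to restore $X'$. Take $\lambda=b\sqrt N\cos\theta$. When $\ip{X'}{\phi_y}\le4\sqrt N$, we have $e^{-bH_c(y)}\le e^{8\theta N}e^{\lambda X_y}$. The complementary event contributes at most
\begin{equation}
 \sum_{x\in S}\E\big[e^{-bH_c(x)}\ind\{\ip{X'}{\phi_x}>4\sqrt N\}\big]\le2^Ne^{Nb^2/2}e^{-2N},
\end{equation}
because the weight shifts the mean of $\ip{X'}{\phi_x}$ by at most $2\sqrt N$. As $8\theta+\epsilon/4<\epsilon$, Eq.~\eqref{eq:step} follows from Eq.~\eqref{eq:mgfX}. \qed

\section{Uniform, Tuned and Long-Time Proposals}\label{app:other}

\emph{Uniform proposal.}
Let $\pi_{\max}=\max_x\pi(x)$. The Metropolis chain has $P(y,x)\ge2^{-N}\pi(x)/\pi_{\max}$ for all $x,y$, so
\begin{equation}
 \delta_{\rm unif}\ge2^{-N}/\pi_{\max}=2^{-N}\mathcal Z\,e^{\beta\min H_c}\ge2^{-N}.
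\end{equation}
This proves Eq.~\eqref{eq:unif} for $\beta\ge\beta_c$. For $\beta<\beta_c$, let $f(\beta)=\E\ln\mathcal Z/N$. Equation~\eqref{eq:ground} gives $f(\beta_c)\ge\beta_ce_*$. Gaussian integration by parts gives $f'(\beta)=\beta(1-\E\|\sum_x\pi(x)\phi_x\|^2)\le\beta$. Hence $f(\beta)\ge\ln2+\beta^2/2-3\epsilon_1$. By Gaussian concentration, typically $\ln\mathcal Z\ge N(f-\epsilon_1)$. By a union bound, typically $\min H_c\ge-(\beta_c+\epsilon_1)N$. Together these give Eq.~\eqref{eq:unif}.

\emph{Tuned parameters.}
For each input $y$, let $H_z(t)=H^{(0)}(t)+\sum_{l=1}^nz_lH^{(l)}(t)$, with $z\in[-1,1]^n$ and $n=o(N/\ln N)$. Suppose every $H_z$ has the form~\eqref{eq:protocol}, with duration $N^{\alpha p}$ and $\|D\|\le N^{O(1)}$ uniformly. Suppose also that the initial state and the measurement do not depend on $z$. We claim that typically Eq.~\eqref{eq:main} holds for all $z$ at once.

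Typically $\|J\|\le N^p$. On this event $\sum_l\int\|H^{(l)}\|\,dt\le w$, for a deterministic $w=N^{O(1)}$. Truncating the Dyson series in $z$ at order $d=\lceil e^2w\rceil+N^2$ approximates the final state $\psi_z$ by a polynomial in $z$, with error at most $e^{-d}$. Interpolate on the product grid of $d+1$ Chebyshev nodes per variable. Both the size of the grid and its Lebesgue constant are at most $B=(d+1)^n=e^{o(N)}$. Therefore
\begin{equation}
 \|M_x\psi_z\|\le B\max_{z'\in\rm grid}\|M_x\psi_{z'}\|+(B+1)e^{-d}.
\end{equation}
It follows that $Q_z\le4B^3\bar Q$ entrywise, where $\bar Q$ is the equal mixture of the uniform proposal and the grid average of $Q_{z'}$. This is a single proposal of duration $N^{\alpha p}$. Since $F_1+F_2$ is linear and increasing in $Q$, the bottleneck bound loses only a factor $e^{o(N)}$, which proves the claim. For a quench, the parameters are proportional to $t$ and $ht$.

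\emph{Long evolution.}
Let $\beta\le N^2$. Typically $|J_I|\le N$ for all $I$. Give each coupling its own register, with $\|O_I\|\le N^{(1-p)/2}$, so that Eq.~\eqref{eq:protocol} holds. Run phase estimation on all registers in parallel. In time $O(N^{(p-1)/2+3}\ln N)\le N^{p/2+3}$, it finds every $J_I$ to precision $N^{-3}$ with overall probability at least $3/4$.

Apply an independent uniform phase offset and a random sign on each register, and undo them in the estimate. Conditioned on success, the errors are then independent, symmetric and bounded by $N^{-3}$. By Hoeffding's inequality, the estimated energy of a given configuration is off by more than $2N^{-2}$ with probability at most $2e^{-2N}$. With probability at least $1/2$, all $2^N$ energies have this accuracy.

Propose $x$ from the Boltzmann distribution of the estimated Hamiltonian, regardless of the current state. Then $Q(x)\ge e^{-4}\pi(x)/2$. The Metropolis--Hastings chain has
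\begin{equation}
 P(y,x)\ge\min\{Q(x),\,Q(y)\pi(x)/\pi(y)\}\ge e^{-4}\pi(x)/2 ,
\end{equation}
and so $\delta\ge e^{-4}/2$.

\end{document}
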